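# Limits of tree-based proposals in adaptive evolutionary Monte Carlo, with applications to sensor placement problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Adaptive evolutionary Monte Carlo (AEMC) proposes states from a mixture of $J$ product distributions learned by a classification tree. In sensor placement, the target does not change when the $d$ sensors are relabeled. For such targets on finite spaces, we ask by what factor this proposal can increase the spectral gap of an independence sampler, compared with a pooled version that treats all sensors alike. If $J=d!/m!$ and $d\ge m\ge m_0$, where $m_0$ is an absolute constant, the largest factor is exactly $(d^d/d!)/(m^m/m!)$. If $k$ is fixed and $d^k\le J=o(d^{k+1})$, it tends to $e^k$. The exact value follows from a dimension-free inequality for truncated permanents, which goes beyond the optimal linear entropy inequality of Bristiel and Caputo. We also give an E-optimal design problem on which the full algorithm is exponentially slow in the long run, assuming symmetric genetic operators, a proposal bounded below, vanishing refit probabilities, polynomially many chains and at most $d^{\alpha d}$ regions for a fixed $\alpha<1$. The results concern sampling, not the time needed to find a first optimum.

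**Keywords** Adaptive MCMC · Sensor placement · Lower bounds · Permanents · Entropy

## 1 Introduction

An engineer who installs $d$ identical sensors cares about which locations are occupied, but not about which sensor goes where. An algorithm nevertheless stores the placement as a vector $x\in\mathcal X=\mathcal L^d$, where $\mathcal L$ is a finite set of locations. The design criterion $H(x)$ and the Boltzmann distribution $f(x)\propto\exp\{-H(x)/t\}$ are therefore *symmetric*, that is, invariant under permutations of the coordinates.

Ren et al. (2008) introduced AEMC for such problems. It alternates evolutionary Monte Carlo (EMC) with a data-mining mode. In that mode a tree selects $J$ rectangular regions, and every chain makes an independence Metropolis–Hastings move with a proposal of the form

$$q(x)=\sum_{s=1}^J w_s\prod_{i=1}^d q_{si}(x_i).\tag{1}$$

We call (1) a *$J$-mixture*, allowing any probability weights $w_s$ and any distributions $q_{si}$ on $\mathcal L$. The ergodicity theorem of Ren et al. rests on the finiteness of

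$$\omega(f,q)=\max_{x:\,f(x)>0}f(x)/q(x).$$

For a fixed $q$, the spectral gap of the move is exactly $1/\omega(f,q)$. Ren et al. assessed the convergence rate only by experiment, and they suggested that rectangles may be too coarse for some problems. We ask how small $\omega$ can be made by any method of fitting (1).

A tree can send different sensors to different places. To measure the value of this ability, we compare $q$ with its *pooled* version,

$$\bar q(x)=\sum_{s=1}^J w_s\prod_{i=1}^d\bar q_s(x_i),\qquad \bar q_s=\frac1d\sum_{i=1}^d q_{si},$$

in which all sensors of a component are drawn from the same distribution. Define the *gain*

$$G(d,J)=\sup\frac{\omega(f,\bar q)}{\omega(f,q)}.$$

The supremum is over finite $\mathcal L$, symmetric $f$, and $J$-mixtures $q$ with $\omega(f,q)<\infty$.

We compute $G(d,d!/m!)$ exactly for $d\ge m\ge m_0$. We also show that, for polynomially many regions and large $d$, each factor of $e$ in the gain costs a factor of $d$ in the number of regions. In particular, $o(d)$ regions gain nothing asymptotically.

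Section 2 reviews earlier work, and Sect. 3 states the bounds. Section 4 applies them to the full algorithm on an example, and Sect. 5 concludes. The proofs are in the appendices. Logarithms are natural.

## 2 Related work

### 2.1 Convergence of *sampling-based* methods

EMC is due to Liang and Wong (2000). The convergence rate of independence samplers was determined by Liu (1996) and Mengersen and Tweedie (1996). Roberts and Rosenthal (2007) gave the coupling argument for diminishing adaptation that we use in Theorem 4. Brown and Rosenthal (2024) proved lower bounds that hold under every adaptation strategy. Their bounds come from the tails of the target, whereas ours come from its symmetry.

### 2.2 *Entropy-based* bounds for permutations

Let $\sigma$ have law $\nu$ on the symmetric group $\mathfrak S_d$. Write $h$ for its entropy, $S$ for the sum of the entropies of $\sigma(1),\dots,\sigma(d)$, and $T=S-h$ for its total correlation. Put

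$$z_m=\frac{m!}{m^m},\qquad T_m=\log\frac1{z_m}.$$

Bristiel and Caputo (2024), settling a conjecture of Carlen et al. (2006) and Samorodnitsky (2008), proved the optimal linear inequality

$$T\ge(\kappa_d-1)h,\qquad\kappa_d=\frac{d\log d}{\log d!}.\tag{2}$$

This is the strongest earlier tool we know for our problem. As shown in Appendix B, it implies

$$G(d,J)\le J^{\kappa_d-1}.\tag{3}$$

Inequality (2) is an equality at point masses and at the uniform law. At a fixed entropy, however, its right side tends to zero as $d$ grows.

Our proof reveals a permutation in random order, as in Radhakrishnan (1997). Using the marginals as weights follows Cuckler and Kahn (2009) and Anari and Rezaei (2019). Recent refinements for ordinary permanents include Anari (2026) and arXiv:2612.40351. Our addition is to treat nearly deterministic rows separately, which removes the dependence on $d$ without losing the exact constant.

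Huang (2026) studies the shared randomness needed to sample a permutation in a few parallel rounds. That work also converts an overlap into a bound on total correlation, and it bounds the entropy of random injections with a sharp leading constant. We have seen only part of it, and we claim no priority for leading-order exponents. Our contribution is the exact form of Theorems 1 and 2 and the step function in Theorem 3.

## 3 Limits of the data-mining mode

### 3.1 General idea

Suppose that the target is uniform on the $d!$ labelings of one placement with $d$ distinct locations. A pooled proposal must draw $d$ different locations independently, so its $\omega$ is at least $1/z_d$.

A tree can do better by *pinning*. It fixes the locations of the first $d-m$ sensors and draws the others uniformly from the remaining $m$ locations. Covering all labelings takes $d!/m!$ regions and gives $\omega=1/z_m$. We show that, for large $m$, no mixture of that size does better and no other symmetric target allows a larger gain.

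### 3.2 An inequality for truncated permanents

For a row-stochastic $d\times d$ matrix $A$ and $\tau>0$, let

$$A_\sigma=\prod_{i=1}^dA_{i\sigma(i)},\qquad Z(A,\tau)=\sum_{\sigma\in\mathfrak S_d}\min(A_\sigma,\tau).$$

**Theorem 1** *There is an absolute constant $m_0$ such that the following hold for all $m\ge m_0$ and all $d$.*

(a) *Every law on $\mathfrak S_d$ with $h\ge\log m!$ has $T\ge T_m$.*

(b) *For every row-stochastic $A$ and every $\tau>0$, with $\beta=1/\log m$,*

$$Z(A,\tau)\le(1-\beta)z_m+\beta\,m!\,\tau.\tag{4}$$

*In particular, $Z(A,m^{-m})\le m!/m^m$.*

For $d\ge m$, equality holds in (a) for the uniform law on a coset of $\mathfrak S_m$. It holds in (b) when $\tau=m^{-m}$ and $A$ is the direct sum of an identity matrix and the $m\times m$ matrix with entries $1/m$. Thus the van der Waerden number $m!/m^m$, familiar as a lower bound for permanents, is the exact upper bound for permanents truncated at $m^{-m}$.

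Some restriction on $m$ is needed in (a). On $\mathfrak S_3$, give weight 64 to the identity, 4 to each transposition and 1 to each 3-cycle. Then $h\approx0.731>\log2$, but $T\approx0.684<T_2$.

### 3.3 The gain of a tree

**Theorem 2** *If $d\ge m\ge m_0$, then*

$$G(d,d!/m!)=\frac{d^d/d!}{m^m/m!}.$$

*Moreover, suppose that a symmetric $f$ gives total probability $\mu$ to the labelings of one placement with $d$ distinct locations. Then every $J$-mixture with $J\le d!/m!$ has $\omega(f,q)\ge\mu\,m^m/m!$.*

Since $G$ is nondecreasing in $J$, the theorem determines it within a factor $e$ for every $J\le d!/m_0!$. For $m=d/2$, the bound (3) is too large by a factor $\exp\{(\tfrac12\log2+o(1))\,d/\log d\}$.

For small trees, put

$$\ell_d=\frac d{d-1}\sum_{j=2}^d\frac1j\le2\log d.$$

**Theorem 3** (a) *For all $d\ge2$ and $J\ge1$,*

$$\log G(d,J)\le\frac{(J-1)\,\ell_d}{d-1}.$$

(b) *Fix an integer $k\ge0$. If $d\to\infty$ and $d^k\le J=o(d^{k+1})$, then $G(d,J)\to e^k$.*

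For $J=\lceil d^{\,y}\rceil$ with fixed $y\ge0$, the bound (3) tends to $e^{y}$. The true limit is the step function $e^{\lfloor y\rfloor}$.

## 4 Examples

### 4.1 Sensor placement example

Consider $d$ unknown parameters and $\mathcal L=\{1,\dots,d\}$, where a sensor at location $j$ measures parameter $j$ with unit variance. The information matrix is diagonal, and its entries count the sensors at each location. The negative E-optimality criterion is $H(x)=-1$ if $x$ is a permutation, and $H(x)=0$ otherwise.

One may suspect that Theorem 2 only detects slow mixing between equivalent labelings. We therefore follow a quantity that ignores labels: the number $K^{(k)}$ of chains at an optimal state after iteration $k$. We assume the following version of AEMC.

- (A₁) There are $N$ chains at arbitrary fixed positive temperatures. A fixed number of EMC iterations alternates with one data-mining iteration.
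- (A₂) An EMC iteration uses an independent coin to choose between mutating each chain at most once and making one crossover. It then attempts exchanges. Mutation proposals are symmetric. A crossover selects two chains by any rule based on the current population and proposes their new states from a symmetric kernel. All moves use the Metropolis–Hastings rule.
- (A₃) A data-mining iteration updates each chain once with a $J$-mixture $q\ge\varepsilon$, where $\varepsilon>0$ does not depend on $k$.
- (A₄) The mixture changes only at refits. Given the past, iteration $k$ contains a refit with probability at most $P_k$, and $P_k\to0$. A refit may use the entire history.

**Theorem 4** *Assume* (A₁)–(A₄) *in this example. If $m\ge m_0$ and $J\le d!/m^m$, then*

$$\limsup_{k\to\infty}\mathbf P\big(K^{(k+1)}\ne K^{(k)}\big)\le3N^2z_m.$$

*Conversely, let $N=1$ and $J=\lfloor d!/m^m\rfloor\ge2$. For some temperature and some positive $J$-mixture, a stationary data-mining iteration changes $K$ with probability at least $z_m/12$.*

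If $J\le d^{\alpha d}$ for a fixed $\alpha<1$, the bound is at most $N^2e^{-(1-\alpha-o(1))d}$. Yet if one chain has the temperature at which it is optimal with probability $1/2$, then no value of $K$ has stationary probability above $1/2$. The summed objective value of the population then fluctuates, but only exponentially slowly.

The obstruction is the form (1). Take the single region $\{(1,\dots,d)\}$, relabel the sensors at random, and mix equally with the uniform distribution. This proposal has $\omega\le2$ at every temperature. Symmetrized proposals have been used in other settings, for example by Hu (2026).

### 4.2 Values for small trees

Ren et al. used six promising regions, with 9 and 20 sensors. Table 1 gives bounds on $G(d,6)$, rounded upward. Its last column is the smallest $\omega$ of a pooled proposal for the target of Sect. 3.1.

**Table 1** Upper bounds on the gain from six regions

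| $d$ | Bound (3) | Theorem 3(a) | $d^d/d!$ |
|---|---|---|---|
| 9 | 2.66 | 3.62 | $1.07\times10^3$ |
| 20 | 2.11 | 2.06 | $4.31\times10^7$ |
| 100 | 1.62 | 1.24 | $1.07\times10^{42}$ |

## 5 Conclusions

On symmetric targets, pinning sensors gives the largest possible gain from $d!/m!$ product components when $m\ge m_0$. The bound holds for every fitting method. A larger gain requires a proposal outside the class (1), such as one that relabels the sensors.

Two limitations remain. Our proof gives an extremely large $m_0$, so for practical $d$ the usable bounds are (3) and Theorem 3(a). We do not know whether Theorem 2 holds for every $m$. Also, a tree may help a search by committing to a single labeling, so our results do not contradict the optimization gains reported by Ren et al.

## Appendix

Appendix A proves three entropy estimates. Appendix B states the published results that we use, and Appendix C proves the theorems.

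## Appendix A: Entropy estimates for random permutations

Let $P_{ij}=\nu(\sigma(i)=j)$, and set $0\log0=0$. We will use

$$T_{j+1}-T_j=j\log(1+1/j)\in[1-1/(2j),\,1].\tag{5}$$

For $n\ge2$ and $0<x\le1$, define

$$g_n(x)=-\frac1n\sum_{t=1}^n\log\Big(x+(1-x)\frac{t-1}{n-1}\Big).$$

This function is nonnegative and convex, with $g_n(1/n)=T_n/n<1$ and $g_n'(1/n)=-\ell_n$. Define also

$$\rho_n(x)=\frac{T_n}n\,x-\frac{\ell_n}n\Big(x-\frac1n\Big)-xg_n(x),\qquad \Lambda_n(x)=x\log(nx)-x+\frac1n\ge0.$$

The functions $xg_n(x)$, $\rho_n$ and $\Lambda_n$ extend continuously to $x=0$.

### A.1 Revealing the rows in two stages

**Lemma 1** *Partition $\{1,\dots,d\}$ into $F$ and $R$, and let $n=|R|$. For $j\in F$ put $a_j=1-P_{jj}$, and let $a=\sum_{j\in F}a_j$ and $B=\sum_{j\in F}a_j\log(1/a_j)$. Then*

$$T\ge\sum_{i,j\in R}P_{ij}\,g_n(P_{ij})+\frac B2-a,$$

*where the sum is omitted if $n\le1$.*

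*Proof* Reveal the rows of $F$ in uniformly random order, and then those of $R$ in uniformly random order, independently of $\sigma$. Let $U_i$ be the set of columns still unused when row $i$ is reached.

Give row $i$ the weights $r_i(j)=P_{ij}$, except that $r_i(j)=P_{ij}/a_j$ when $i\in R$ and $j\in F$ (with $0/0=0$). All weights are at most 1. The chain rule and Gibbs' inequality give

$$h\le\sum_i\mathbf E\log\frac{r_i(U_i)}{r_i(\sigma(i))}.$$

For $j\in F$, let $b_j=\sum_{i\in R}P_{ij}\le a_j$. The last display becomes

$$T\ge\sum_{j\in F}b_j\log\frac1{a_j}-\sum_i\mathbf E\log r_i(U_i).\tag{6}$$

For $j\in F$ we always have $r_j(U_j)\le1$. With probability $(a_j-b_j)/2$, an earlier row has taken column $j$, and then $r_j(U_j)\le a_j$. Hence the rows of $F$ and the first sum in (6) together contribute at least $B/2$.

If $n\le1$, the row of $R$, if there is one, contributes a nonnegative amount. So let $n\ge2$ and $i\in R$. Put

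$$Y_i=\sum_{j\in F\cap\sigma(R)}r_i(j).$$

Then $r_i(\sigma(R))\le1+Y_i$. Since $\mathbf P(j\in\sigma(R))=b_j\le a_j$, we also have $\mathbf EY_i\le\sum_{j\in F}P_{ij}$.

The size $t=|U_i|$ is uniform on $\{1,\dots,n\}$ and independent of $\sigma$. Given $\sigma$ and $t$, the set $U_i$ consists of $\sigma(i)$ and a uniform $(t-1)$-subset of the rest of $\sigma(R)$. With $x=r_i(\sigma(i))$ and $u=(t-1)/(n-1)$, it follows that

$$\mathbf E[r_i(U_i)\mid\sigma,t]\le(1-u)x+u(1+Y_i)\le(1+Y_i)\{x+(1-x)u\}.$$

Jensen's inequality and $g_n\ge0$ now give

$$-\mathbf E\log r_i(U_i)\ge\sum_{j\in R}P_{ij}\,g_n(P_{ij})-\sum_{j\in F}P_{ij}.$$

Sum over $i\in R$ and use $\sum_jb_j\le a$. □

Taking $F=\emptyset$ gives, for $d\ge2$,

$$T_d-T\le\sum_{i,j}\rho_d(P_{ij}).\tag{7}$$

### A.2 A scalar estimate

**Lemma 2** *For $n\ge2$ and $x\in[0,1]$:*

(i) $\rho_n(x)\le\ell_n(x-1/n)^2$;

(ii) $\rho_n(x)\le x^{3/2}$ *if* $x\ge1/n$;

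(iii) $\rho_n(x)\le(\sqrt x+\epsilon_n)\Lambda_n(x)/\log n$ *for large $n$, where $\epsilon_n\to0$ does not depend on $x$.*

*Proof* Part (i) is the tangent inequality for $g_n$ at $1/n$, multiplied by $x$.

For a convex function on $[0,1]$, the average over equally spaced points including both endpoints is at least the integral. Hence, for $x<1$,

$$g_n(x)\ge1-\frac{x\log(1/x)}{1-x}\ge1-\sqrt x.$$

If $x\ge1/n$, then $\rho_n(x)\le x\{1-g_n(x)\}$. This proves (ii).

For (iii), let $x_n=(\log n)^{-3}$, which exceeds $1/n$ for large $n$. If $x\le x_n$, then $\Lambda_n''(x)=1/x$ gives $\Lambda_n(x)\ge(x-1/n)^2/(2x_n)$. By (i), $\rho_n(x)\le4\Lambda_n(x)/(\log n)^2$. If $x>x_n$, then $\Lambda_n(x)\ge x(\log n-3\log\log n-1)$, and (ii) applies. □

### A.3 Removing the dimension

**Lemma 3** *There is an absolute constant $\theta\in(0,1)$ such that the following holds for all sufficiently large $m$ and all $d$. If $T\le2m$ and $h\ge\frac34m\log m$, then there is an integer $n\ge m/2$ with*

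$$(1-c)(T-T_n)\ge c\,(h-\log n!)\quad\text{for all }c\in\Big[\frac{1-\theta}{\log n},\frac2{\log n}\Big].\tag{8}$$

*Proof* Let $\eta=e^{-40}$ and $\theta=\eta/4$. The entries of $P$ exceeding $1-\eta$ lie in distinct rows and columns. Relabel the columns so that these entries are $P_{jj}$, $j\in F$, and use the notation of Lemma 1. Then $a\le B/40$. Lemma 1 gives $T\ge B/2-a\ge0.4B$, so

$$B\le5m,\qquad a\le m/8.$$

*Step 1: an upper bound on $S$.* Let $b=\sum_{j\in F}b_j\le\min(a,n)$ and $I=\sum_{i,j\in R}\Lambda_n(P_{ij})$. We split $S=\sum_{i,j}P_{ij}\log(1/P_{ij})$ into three parts.

The block $R\times R$ has mass $n-b$ and contributes $(n-b)\log n+b-I$. The entries $P_{jj}$ with $j\in F$ contribute at most $a$.

The remaining entries have mass $a+b$. To these apply

$$x\log(1/x)\le x\log(1/y)+y-x,\qquad y=\frac{a_ia_j}{n+a},$$

where we set $a_i=1$ for $i\in R$. The values of $y$ sum to at most $2a$. These entries therefore contribute at most $2B+(a+b)\log(n+a)+a-b$.

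Adding the three parts and using $b\log(1+a/n)\le a$ gives

$$S\le n\log n-I+2B+a\{3+\log(n+a)\}.\tag{9}$$

This also holds for $n=0$, when $b=I=0$.

If $n<m/2$, then (9) gives $h\le S\le\frac58m\log m+O(m)$, contrary to the hypothesis. Thus $n\ge m/2$. In particular $a\le n$, and $\log(n+a)\le1+\log n$.

*Step 2: a lower bound on $T$.* Entries in $R\times R$ satisfy $\sqrt{P_{ij}}\le1-\eta/2$. For large $m$ we have $\epsilon_n\le\eta/4$. Lemma 2(iii) then gives $\sum_{i,j\in R}\rho_n(P_{ij})\le cI$ for every $c$ in the stated range. By the definition of $\rho_n$,

$$\sum_{i,j\in R}P_{ij}\,g_n(P_{ij})\ge\frac{T_n}n(n-b)+\frac{\ell_n}nb-cI\ge T_n-a-cI.$$

Insert this in Lemma 1 and bound $I$ by (9):

$$T\ge T_n-c\,(n\log n-S)+\Big[\frac B2-2a-c\{2B+a(4+\log n)\}\Big].$$

Since $c\le2/\log n$ and $a\le B/40$, the bracket is at least $B(0.4-4.2/\log n)$, which is nonnegative for large $m$. Substituting $S=T+h$ and $n\log n=T_n+\log n!$ gives (8). □

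## Appendix B: Published results

(B₁) (Liu 1996.) On a finite space, the independence sampler with target $f$ and proposal $q$ has spectral gap $1/\omega(f,q)$.

(B₂) (Hoeffding 1951.) Let $\xi$ be a $d\times d$ matrix with zero row and column sums, and let $\sigma$ be uniform. Then $\sum_i\xi_{i\sigma(i)}$ has mean zero and variance $\sum_{i,j}\xi_{ij}^2/(d-1)$.

(B₃) (Bristiel and Caputo 2024, Corollary 1.14.) For $d\ge2$, the permanent of a nonnegative $d\times d$ matrix is at most the product of the $\ell^{\kappa_d}$-norms of its rows.

We use (B₃) only for the comparison (3). Write $\kappa=\kappa_d$. Applied to the entrywise power $1/\kappa$ of a row-stochastic $A$, it gives $\sum_\sigma A_\sigma^{1/\kappa}\le1$. With $V$ as in Appendix C.2,

$$d!\,V^{1/\kappa}\le\sum_sw_s^{1/\kappa}\le J^{1-1/\kappa}.$$

Since $(d!)^\kappa=d^d$, (3) follows from (13) below.

## Appendix C: Proofs of the theorems

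### C.1 Proof of Theorem 1

Take $m_0$ large enough for Lemma 3 and the estimates below.

(a) Suppose that $h\ge\log m!$ and $T<T_m$. Lemma 3 applies and supplies $n$.

If $n\le m$, take $c=1/\log n$. Since $h-\log n!\ge(m-n)\log n$, (8) and (5) give

$$T-T_n\ge m-n\ge T_m-T_n.$$

If $n>m$, take $c=(1-\theta)/\log n$. Since $h-\log n!\ge-(n-m)\log n$,

$$T-T_m\ge(n-m)\Big(1-\frac1{2m}-\frac{1-\theta}{1-c}\Big)\ge0.$$

Both cases contradict $T<T_m$.

(b) Assume $Z=Z(A,\tau)>0$, and let $\nu(\sigma)=\min(A_\sigma,\tau)/Z$. Gibbs' inequality, applied to each row, gives $-\mathbf E_\nu\log A_\sigma\ge S$. Since $h=\log Z-\mathbf E_\nu\log\min(A_\sigma,\tau)$, we obtain

$$\log Z\le-T,\qquad\log Z\le h+\log\tau.\tag{10}$$

If $T>2m$, then $Z\le e^{-2m}\le(1-\beta)z_m$. If $h<\frac34m\log m$, then $Z\le m^{3m/4}\tau\le\beta\,m!\,\tau$. In either case (4) holds.

Otherwise Lemma 3 applies. Put $u=m^m\tau$, so that (4) reads $Z/z_m\le1-\beta+\beta u$. Combine the two inequalities in (10) with weights $1-c$ and $c$, and use (8). The result is

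$$Z/z_m\le u^ce^{D},\qquad D=T_m-T_n+c\,(n\log n-m\log m).$$

There are three cases.

- If $n=m$, take $c=\beta$. Then $D=0$, and $u^\beta\le1-\beta+\beta u$.
- If $n>m$, take $c=(1-\theta)/\log n\le\beta$. By (5),
$$D\le(n-m)\Big\{-1+\frac1{2m}+(1-\theta)\Big(1+\frac1{\log n}\Big)\Big\}\le-\frac\theta2.$$
Hence $u^ce^D\le(1-\beta)(1+\beta u)\le1-\beta+\beta u$.
- If $n<m$, take $c=2\beta$, which is allowed because $n\ge m/2$. Then $D\le(m-n)-2(m-n)\le-1$. Hence $u^ce^D\le(1+2\beta u)/e\le1-\beta+\beta u$. □

### C.2 Proof of Theorem 2

A $J$-mixture on $\{1,\dots,d\}^d$ takes the values $q(\sigma)=\sum_sw_sA^s_\sigma$ at permutations, with row-stochastic matrices $A^s$. Let $V=V(d,J)$ be the maximum of $\min_\sigma q(\sigma)$ over these mixtures.

Subadditivity of $y\mapsto\min(y,\tau)$ and Theorem 1(b) give, for $m\ge m_0$,

$$\sum_\sigma\min\{q(\sigma),\tau\}\le\sum_{s:\,w_s>0}w_sZ(A^s,\tau/w_s)\le(1-\beta)z_m+\beta J\,m!\,\tau.\tag{11}$$

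Let $J=d!/m!$, take an optimal mixture, and set $\tau=V$. Then $d!\,V\le(1-\beta)z_m+\beta\,d!\,V$, so $V\le z_m/d!$. The equally weighted pinning mixture of Sect. 3.1 has $q(\sigma)=z_m/d!$ for every $\sigma$. Thus $V(d,d!/m!)=z_m/d!$.

Now let $q$ be a $J$-mixture on any $\mathcal L^d$, with $J$ arbitrary. Fix $x$ with $\bar q(x)>0$, and let $x^\sigma$ be the state that puts sensor $\sigma(j)$ at $x_j$. Define

$$w'_s=\frac{w_s\prod_j\bar q_s(x_j)}{\bar q(x)},\qquad A^s_{ji}=\frac{q_{si}(x_j)}{d\,\bar q_s(x_j)}.$$

Components with $w'_s=0$ give no mass to any $x^\sigma$ and can be omitted. The remaining $A^s$ are row-stochastic, the $w_s'$ sum to one, and

$$q(x^\sigma)=d^d\,\bar q(x)\sum_sw'_sA^s_\sigma.$$

Consequently,

$$\min_\sigma q(x^\sigma)\le d^d\,V\,\bar q(x).\tag{12}$$

This is also true when $\bar q(x)=0$, since then both sides vanish. For symmetric $f$, (12) implies $\omega(f,\bar q)\le d^dV\omega(f,q)$.

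Conversely, if $x$ has distinct coordinates, the arithmetic–geometric mean inequality gives $\bar q(x)\le d^{-d}$. Let $f$ be uniform on permutations and let $q$ attain $V$. Then $\omega(f,q)=1/(d!\,V)$ and $\omega(f,\bar q)\ge d^d/d!$. We have proved, for all $d$ and $J$,

$$G(d,J)=d^d\,V(d,J).\tag{13}$$

This gives the first claim. For the second, (12) yields a labeling with $q(x^\sigma)\le V\le z_m/d!$, while $f(x^\sigma)=\mu/d!$. □

### C.3 Proof of Theorem 3

(a) Let $q$ attain $V$, and put

$$\pi_s(\sigma)=\frac{w_sA^s_\sigma}{q(\sigma)},\qquad v_s=\frac1{d!}\sum_\sigma\pi_s(\sigma),\qquad\nu_s=\frac{\pi_s}{d!\,v_s},$$

omitting indices with $v_s=0$. Average the identity

$$\log q(\sigma)=\sum_s\pi_s(\sigma)\log\frac{w_sA^s_\sigma}{\pi_s(\sigma)}$$

over uniform $\sigma$. Gibbs' inequality, applied to the rows and to the weights, gives $\log V\le-\log d!-\sum_sv_sT(\nu_s)$. Let $P^s$ be the matrix of marginals of $\nu_s$, and let $\xi^s_{ij}=P^s_{ij}-1/d$. By (13), (7) and Lemma 2(i),

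$$\log G\le\sum_sv_s\{T_d-T(\nu_s)\}\le\ell_d\sum_sv_s\|\xi^s\|^2,$$

where $\|\cdot\|$ is the Frobenius norm.

Under $\nu_s$, the variable $\sum_i\xi^s_{i\sigma(i)}$ has mean $\|\xi^s\|^2$. By Cauchy–Schwarz and (B₂),

$$(d-1)\|\xi^s\|^2\le d!\sum_\sigma\nu_s(\sigma)^2-1\le\frac1{v_s}-1.$$

Multiplying by $v_s$ and summing proves (a).

(b) Pinning $k$ sensors uses at most $d^k$ regions. It gives $G\ge\exp(T_d-T_{d-k})$, which tends to $e^k$.

For the upper bound, we first show that if $1\le\lambda=o(d^{k+1})$, then

$$\sup_AZ(A,\lambda d^{-d})\le(e^k+o(1))\,z_d.\tag{14}$$

We may assume $Z\ge z_d$. The law $\nu$ of Appendix C.1 then satisfies $\nu\le\lambda/d!$. Put $\Delta=T_d-T$ and $I=\sum_{i,j}\Lambda_d(P_{ij})$. By (10), $\log(Z/z_d)\le\Delta$. Moreover,

$$I=d\log d-S=\Delta+\log d!-h\le\Delta+\log\lambda.$$

By (7) and Lemma 2(iii), $\Delta\le2I/\log d$ for large $d$. Hence $I\le2(k+1)\log d$ for large $d$.

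Fix $\delta\in(0,1)$, and call an entry *heavy* if $P_{ij}>\delta$. For large $d$, each heavy entry contributes at least $(\delta/2)\log d$ to $I$. There are therefore at most $C=4(k+1)/\delta$ of them. The probability that $\sigma$ uses more than $k$ heavy entries is at most

$$C^{k+1}\lambda\,(d-k-1)!/d!=o(1).$$

The sum of the heavy entries is the expected number used, so it is at most $k+o(1)$. In (7), apply Lemma 2(ii) to the heavy entries and Lemma 2(iii) to the others:

$$\Delta\le k+o(1)+2(k+1)(\sqrt\delta+\epsilon_d).$$

These estimates are uniform in $A$. Letting $d\to\infty$ and then $\delta\to0$ proves (14).

Finally, let $q$ attain $V$, and put $G'=\min(G,e^{k+1})$ and $\tau=G'd^{-d}\le V$. For fixed $\delta\in(0,1)$, let $w_s^+=w_s+\delta/J$. Apply (14) with $\lambda=e^{k+1}J/\delta$:

$$G'z_d=\sum_\sigma\min\{q(\sigma),\tau\}\le\sum_sw_s^+Z(A^s,\tau/w_s^+)\le(1+\delta)(e^k+o(1))\,z_d.$$

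Thus $\limsup G'\le e^k$, and so $G\to e^k$. □

### C.4 Proof of Theorem 4

Let $O$ be the set of permutations in $\mathcal X$, and let $f_i$ be the target of chain $i$. At every temperature, $f_i\le1/d!$ on $O$ and $f_i\le d^{-d}$ off $O$. Since $m^m\le d!$, we have $m\le d$, and hence $z_d\le z_m$.

First fix $q$, and suppose that the population has its stationary law $\prod_if_i$. Exchanges do not change $K$. Every other elementary move is reversible, so it changes $K$ with twice the probability that it decreases $K$. We bound the probability of a decrease for each type of move.

*Data mining.* For chain $i$, it is

$$\sum_{x\in O,\,y\notin O}\min\{f_i(x)q(y),f_i(y)q(x)\}\le\sum_\sigma\min\{1/d!,\,q(\sigma)\}\le z_m.$$

The last step is (11) with $J\le d!/m^m$.

*Mutation.* With a symmetric proposal $Q$, it is at most

$$\sum_{x\in O,\,y\notin O}f_i(y)Q(y,x)\le d!\,d^{-d}=z_d.$$

*Crossover.* Fix a pair of chains. Bound the stationary probability of a transition by the target probability of its destination times the reverse proposal probability. Then bound the probability of selecting the pair by 1, and use the symmetry of the kernel.

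Destinations with no optimal member have probability at most $d^{-2d}$, and there are at most $2\,d!\,d^d$ possible origins. Destinations with one optimal member have probability at most $d^{-d}/d!$, and there are $(d!)^2$ possible origins. The total is at most $3z_d$ for each pair.

Summing over chains or pairs shows that a stationary iteration changes $K$ with probability at most $3N^2z_m$.

We now allow adaptation. Because $\mathcal X$ is finite and $q\ge\varepsilon$, all transition probabilities of a data-mining iteration are bounded below, uniformly in $q$. With $q$ frozen, $L$ full cycles therefore bring the population within total variation distance $\zeta^L$ of stationarity, where $\zeta<1$ does not depend on $q$ or the initial state.

Condition on the history $L$ cycles before iteration $k$, and couple AEMC with the process whose proposal is frozen at that time. The two agree through iteration $k+1$ unless a refit occurs. By (A₄), that event has probability tending to zero. The limit superior is thus at most $3N^2z_m+\zeta^L$. Let $L\to\infty$.

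For the converse, choose $t$ with $e^{1/t}=(d^d-d!)/d!$, so that $f(O)=1/2$. Give weight $1/2$ to the uniform distribution, and divide the other half equally among $J-1$ distinct pinning regions. These cover $(J-1)\,m!$ permutations. For each such permutation $x$ and each $y\notin O$,

$$\min\{f(x)q(y),f(y)q(x)\}\ge\frac1{4\,d!\,d^d}.$$

There are at least $d^d/2$ choices of $y$, and $J-1\ge d!/(3m^m)$. Hence $K$ decreases with probability at least $z_m/24$. By reversibility, it increases with the same probability. □
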